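\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Provable Mixed-Noise Learning without a Prior}
\author{Claude}
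\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of signal-dependent Gaussian noise in inverse problems when neither the prior nor the forward operator is available. The data are $m$ scalar readings, for instance the pixels of one image, whose means are arbitrary numbers in a known interval $[r,R]\subset[0,\infty)$. For additive noise, the optimal rate is known to be logarithmic. We prove that it is polynomial for mixed noise, which has variance $a^2+b^2u^2$ at signal level $u$, and we determine the exponent. For signals that fill the top of the range, the local minimax rate is $m^{-\omega/2+o(1)}$, where $\omega\in(0,1)$ is a harmonic measure in a Cassini oval, evaluated at the mirror point $-R$. A polynomial-time Expectation-Maximization (EM) algorithm attains this rate without an initial guess and learns the pixelwise posterior moments equally fast. The same method recovers an unknown analytic, increasing variance function at a polynomial rate.
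\end{abstract}

\section{Introduction}

In a Bayesian inverse problem with mixed noise, an unknown $X\in\R^d$ is measured through
\[
Y_\theta=F(X)+\eta_\theta\in\R^n,\qquad
\eta_\theta\mid X=x\ \sim\ \mathcal N\big(0,\,a^2I_n+b^2\operatorname{diag}(F(x)^2)\big).
\]
The parameter $\theta=(a^2,b^2)$ has to be learned from the measurements before a posterior can be trusted. In \cite{deepgem} this is done by an EM iteration with conditional normalizing flows. Hagemann, Gruhlke, Stankewitz, Schillings and Steidl \cite{source} use flow matching instead and observe numerically that a single image can suffice. Both methods need $F$ and samples from the prior. The analysis in \cite{source} concerns infinitely many measurements and stops short of convergence, because the stability condition of \cite{bwy} is verified only on an event of high probability.

We ask how accurately $\theta$ can be learned from one or a few measurements, and how much must be known about the prior and the forward operator. It turns out to be enough that the entries of $F(X)$ lie in a known interval $[r,R]\subset[0,\infty)$, as intensities and concentrations do. No smoothness, sparsity, independence or replication of the signal is needed. With $N$ measurements we then have $m=Nn$ readings and $m+2$ unknowns. For constant variance, the minimax error in this problem is of order $\log\log m/\log m$ \cite{kotekal}. Signal-dependent noise behaves very differently. In this paper, we
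\begin{itemize}
\item prove that an EM algorithm without prior and initial guess learns $\theta$ at an \emph{explicit polynomial rate}, as soon as the signal has two distinct positive levels (Theorem~\ref{thm:main}(i));
\item prove a \emph{lower bound with the same exponent} for all estimators, when the signal fills the top of its range (Theorem~\ref{thm:main}(ii));
\item obtain polynomial rates even when the \emph{whole variance function} is unknown, provided it is analytic with positive derivative (Theorem~\ref{thm:general}).
\end{itemize}
For the noise levels $a=0.1$, $b=0.3$ used in \cite{source} and signals filling $[0,1]$, the optimal rate is faster than $m^{-0.49}$, but polynomially slower than $m^{-1/2}$.

The mechanism is the following. The density of $\mathcal N(u,t)$ solves the heat equation in $(u,t)$. Hence a Gaussian above the parabola $t=a^2+b^2u^2$ is a mixture of Gaussians on the parabola, and this mixture uses both branches. An error in $\theta$ can therefore be absorbed into the signal only at the price of a faint mirror image of the signal on the negative axis. The rate is determined by how well this mirror image can be imitated from within $[r,R]$, which is a question of analytic continuation.

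\subsection*{Notation}
We fix $E=[r,R]$ with $0\le r<R$. The set $\mathcal P(E)$ of probability measures on $E$ carries the weak topology. We write $\phi_t$ for the density of $\mathcal N(0,t)$, $d_H(p,\tilde p)=\|\sqrt p-\sqrt{\tilde p}\|_{L^2}$ for the Hellinger distance and $\|f\|_K=\sup_K|f|$. The real polynomials of degree at most $k\ge1$ are denoted by $\Pi_k$. \emph{Markov's inequality} states that $\|f'\|_I\le 2k^2|I|^{-1}\|f\|_I$ for a real or complex polynomial of degree at most $k$ on an interval $I$. For a polynomial $h$ of total degree at most $k$ on a planar convex body $K$ of minimal width $w$, it reads $\|\nabla h\|_K\le4k^2w^{-1}\|h\|_K$, see \cite{wilhelmsen}. Positive constants $c,C$ may change from line to line. They never depend on $m$ or on a variable degree, and a dependence on the small parameter $\eta$ is marked by a subscript.

\subsection*{Context}
Practical single-image methods fit the variance function to local means and variances, and so rely on spatial regularity \cite{foi}. For additive noise and a known signal law, the minimax risk from one sample was determined in \cite{shen}. For an unknown signal law and constant variance, logarithmic rates go back to \cite{matias}, and the sharp rate for bounded means is due to Kotekal \cite{kotekal}. The closest positive results concern normal variance-mean mixtures, which correspond to an affine variance function and i.i.d.\ signals. There, root-$m$ estimation is possible \cite{korsholm,bp}, owing to an exact reflection symmetry of the density. Our lower bound shows that this rate is unattainable for mixed noise. The qualitative theory of Gaussian location-scale mixtures was recently linked to the heat equation in \cite{le,nn}. As far as we know, no rate of convergence was available for mixed noise with an unrestricted signal.

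The density estimate in Proposition~\ref{prop:hell} is standard and follows \cite{ct,gvdv,zhang}. Computing minimax rates from a Hellinger modulus is due to \cite{dl}, and evaluating such moduli by duality and complex analysis is an idea we take from \cite{pw}. Our contribution is the evaluation of this modulus for signal-dependent noise.

\subsection*{Outline}
Section~\ref{sec:background} introduces the algorithm and our test functions. Section~\ref{sec:theory} states the theorems and reduces the upper bounds to a stability condition, which is verified in Sections~\ref{sec:mixed} and~\ref{sec:general}. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:examples} some consequences.

\section{Background}\label{sec:background}
We list the entries of all measurements and condition on the signals. This gives
\begin{equation}\label{eq:model}
Y_i=u_i+\sqrt{v(u_i)}\,\xi_i,\qquad i=1,\dots,m,
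\end{equation}
with independent $\xi_i\sim\mathcal N(0,1)$, an unknown vector $\bu\in E^m$ and an unknown variance function $v$ from a known class $\cV$. Throughout, we assume:
\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(A1)}] (\emph{Variance class}) The set $\cV$ consists of holomorphic functions on a fixed connected complex neighborhood of $E$ and is compact for locally uniform convergence. Each $v\in\cV$ satisfies $v>0$ on $E$ and $v'>0$ on $(r,R]$.
\end{itemize}
The \emph{mixed noise model} is the class of the functions $v_\theta(u)=\alpha+\beta u^2$, where $\theta=(\alpha,\beta)=(a^2,b^2)$ ranges over a compact rectangle $\Theta\subset(0,\infty)^2$. We put
\[
p_{v,\mu}(y)=\int_E\phi_{v(u)}(y-u)\dd\mu(u),\qquad \mu_\bu=\frac1m\sum_{i=1}^m\delta_{u_i}.
\]
Thus $\mu_\bu$ is the histogram of the clean signal, and $p_{v,\mu_\bu}$ is the average of the densities of the $Y_i$.

\subsection{EM Algorithm}
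Algorithm~\ref{alg} approximately maximizes $\sum_i\log p_{v,\mu}(Y_i)$ over $v$ and $\mu$. It runs the classical EM iteration for mixture weights \cite{laird} for each $v$ in a net. In the mixed noise model, a net of size $O(m^2)$ suffices, so the cost is polynomial in $m$.

\begin{algorithm}[ht]
\caption{EM Algorithm (noise estimation without a prior)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $Y_1,\dots,Y_m$, a finite $\frac1m$-net $\cV_m\subset\cV$ for $\|\cdot\|_E$, and $z_l=r+\frac lm(R-r)$, $l=0,\dots,m$
\For{$v\in\cV_m$}
\State $w^{(0)}_l=1/(m+1)$ for all $l$
\For{$k=0,\dots,m-1$}
\State \textbf{E-Step:} $q^{(k)}_{il}\propto w^{(k)}_l\phi_{v(z_l)}(Y_i-z_l)$, normalized by $\sum_lq^{(k)}_{il}=1$
\State \textbf{M-Step:} $w^{(k+1)}_l=\frac1m\sum_iq^{(k)}_{il}$
\EndFor
\State Store the pair $(v,\sum_lw^{(m)}_l\delta_{z_l})$
\EndFor
\State \textbf{Output:} a stored pair $(\hat v,\hat\mu)$ maximizing $\sum_i\log p_{\hat v,\hat\mu}(Y_i)$
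\end{algorithmic}
\end{algorithm}

\begin{proposition}[Density Estimation]\label{prop:hell}
For all large $m$, all $v\in\cV$ and all $\bu\in E^m$, we have
$d_H(p_{\hat v,\hat\mu},p_{v,\mu_\bu})^2\le(\log m)^3/m$ with probability at least $1-m^{-2}$.
\end{proposition}

\begin{proof}
Fix an element of $\cV_m$. Let $L(w)$ be the log-likelihood divided by $m$, and let $w^*$ maximize it over the simplex. By the optimality conditions, $w^*$ is the average of its own E-step weights $q_i^*$. Joint convexity of the Kullback--Leibler divergence gives
\[
\KL(w^*\|w^{(k+1)})\le\frac1m\sum_i\KL(q_i^*\|q_i^{(k)})=\KL(w^*\|w^{(k)})-L(w^*)+L(w^{(k)}).
\]
Since EM does not decrease $L$, summation yields $L(w^*)-L(w^{(m)})\le\log(m+1)/m$. Write $p=p_{v,\mu_\bu}$ and $\hat p=p_{\hat v,\hat\mu}$. Rounding $v$ and $\bu$ to the nets changes $\log p(y)$ by at most $C(1+y^2)/m$. Hence, on the event $\max_iY_i^2\le C\log m$, which has probability at least $1-m^{-3}$,
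\begin{equation}\label{eq:amle}
\textstyle\prod_i\hat p(Y_i)/p(Y_i)\ge m^{-C}.
\end{equation}

Every density $\tilde p$ of the model is entire, bounded by $C$ on $|\operatorname{Im}y|\le2$ and by $Ce^{-cy^2}$ on $\R$. On each unit interval within $|y|\le C\sqrt{\log m}$, we approximate it up to $m^{-3}$ by a Taylor polynomial of degree $O(\log m)$ with rounded coefficients, and add $m^{-3}$. Outside, we use the Gaussian bound. This gives a majorant $\bar p\ge\tilde p$ with $\int(\bar p-\tilde p)\le m^{-2}$, from a fixed family of size $\exp(C(\log m)^{5/2})$. If $d_H(\tilde p,p)^2>(\log m)^3/m$, the inequality of arithmetic and geometric means shows
\[
\EE\prod_i\sqrt{\frac{\bar p(Y_i)}{p(Y_i)}}\le\Big(\int\sqrt{\bar p\,p}\Big)^m\le\Big(1-\frac{(\log m)^3}{2m}+\frac1m\Big)^m.
\]
By a union bound, the probability that any such $\tilde p$ satisfies \eqref{eq:amle} is at most $m^{-3}$ for large $m$.
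\end{proof}

\subsection{Heat Polynomials}
For $\psi\in\Pi_k$, we call $h(u,t)=\EE\,\psi(u+\sqrt t\,\xi)$, $\xi\sim\mathcal N(0,1)$, a \emph{heat polynomial} of degree at most $k$. It is a polynomial in $(u,t)$, solves $h_t=\frac12h_{uu}$ and satisfies
\[
\int\psi\,p_{v,\mu}\dd y=\int h(u,v(u))\dd\mu(u).
\]
From now on we fix a reference pair $(v_0,\mu_0)\in\cV\times\mathcal P(E)$ and set
\[
V=v_0(R),\qquad\Delta=\{t\in\CC:|t-V|\le V\},\qquad\|h\|_*=\|h(0,\cdot)\|_\Delta+\|h_u(0,\cdot)\|_\Delta.
\]

\begin{lemma}[Testing]\label{lem:test}
Let $\eta\in(0,1)$ and let $v,\tilde v\in\cV$ be at most $V+\eta$ on $E$. For all $\mu,\tilde\mu\in\mathcal P(E)$ and every heat polynomial $h$ of degree at most $k$,
\[
\Big|\int h(u,\tilde v(u))\dd\tilde\mu-\int h(u,v(u))\dd\mu\Big|\le C_\eta e^{C\eta k}\,\|h\|_*\,d_H(p_{v,\mu},p_{\tilde v,\tilde\mu}).
\]
\end{lemma}

\begin{proof}
Put $T=V+2\eta$. Both densities are at most $C_\eta\phi_T$. By the Cauchy--Schwarz inequality, the left side is at most $C_\eta\|\psi\|_{L^2(\phi_T)}d_H$. The Hermite expansion gives $\|\psi\|^2_{L^2(\phi_T)}=\sum_l\frac{T^l}{l!}(\partial_u^lh(0,T))^2$. For $i\in\{0,1\}$, the heat equation and Cauchy's estimate yield
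\[
|\partial_u^{2j+i}h(0,T)|=2^j|\partial_t^j\partial_u^ih(0,T)|\le2^jj!\,T^{-j}\max_{|t-T|\le T}|\partial_u^ih(0,t)|.
\]
The last disk lies in $|t-V|\le V+4\eta$, so the maximum of this polynomial is at most $(1+4\eta/V)^k\|h\|_*$. Since $4^jj!^2/(2j)!\le2j+1$, the claim follows.
\end{proof}

Let $h_i$ be the heat polynomials of the orthonormal Hermite basis of $L^2(\phi_V)$. Then $V^{i/2}h_i(u,t)/\sqrt{i!}$ is the coefficient of $w^i$ in $\exp(wu+w^2(t-V)/2)$. For $\rho\in[\frac12,1]$, Cauchy's estimate on $|w|=\sqrt{i/(\rho V)}$ and Stirling's formula give
\begin{equation}\label{eq:hermite}
|h_i(u,t)|\le\rho^{i/2}e^{C\sqrt i}\qquad\text{for }|t-V|\le\rho V\text{ and $u$ in a bounded subset of }\CC.
\end{equation}
In particular, for all $v$ near $v_0$,
\begin{equation}\label{eq:hermite2}
|h_i(u,v(u))|\le Ce^{-ci},\qquad u\in E.
\end{equation}

\section{Convergence Analysis of the EM Estimator}\label{sec:theory}

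\paragraph{The Exponent.}
In the mixed noise model, write $v_0=v_{\theta_0}$ with $\theta_0=(\alpha_0,\beta_0)$, and $\hat v=v_{\hat\theta}$. The Cassini oval
\[
D=\{z\in\CC:|v_0(z)-V|<V\}=\{z\in\CC:|z^2-R^2|<R^2+\alpha_0/\beta_0\}
\]
is a Jordan domain containing $[-R,R]$. Let $\omega$ be the continuous function on $\overline D$ with
\[
\omega=0\ \text{ on }E,\qquad\omega=1\ \text{ on }\partial D,\qquad\omega\text{ harmonic in }D\setminus E.
\]
Then $0<\omega<1$ on $[-R,0)$. Further, let
\[
s(\mu)=\sup\{x:\ \supp\mu\cap[x,R]\text{ contains at least two points}\},
\]
with $s(\mu)=0$ for a point mass. If $\mu$ has no atoms, $s(\mu)$ is the maximum of its support.

\begin{theorem}[Optimal Rate for Mixed Noise]\label{thm:main}
Consider the mixed noise model, and let $\theta_0\in\Theta$ and $\mu_0\in\mathcal P(E)$.
\begin{enumerate}[label=(\roman*)]
\item Let $s=s(\mu_0)>0$ and $0<\kappa<\omega(-s)$. There is a neighborhood $\cU$ of $(v_0,\mu_0)$ such that, for all large $m$, Algorithm~\ref{alg} satisfies
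\[
\sup_{(v_\theta,\mu_\bu)\in\cU}\PP\big(\|\hat\theta-\theta\|>m^{-\kappa/2}\big)\le m^{-2}.
\]
\item Let $\theta_0$ be an interior point of $\Theta$ and $\kappa>\omega(-R)$. For every neighborhood $\cU$ of $(v_0,\mu_0)$ and every unit vector $e\in\R^2$,
\[
\liminf_{m\to\infty}\ \inf_T\ \sup_{(v_\theta,\mu_\bu)\in\cU}\PP\big(|T-\langle e,\theta\rangle|>m^{-\kappa/2}\big)\ge\frac12,
\]
where the infimum runs over all estimators $T=T(Y_1,\dots,Y_m)$.
\end{enumerate}
\end{theorem}

If $s(\mu_0)=R$, the two parts match, and the local minimax rate for each of $a^2$ and $b^2$ is $m^{-\omega(-R)/2+o(1)}$. The algorithm uses neither $\cU$ nor $\kappa$. By a finite covering, part (i) holds uniformly on every compact set of pairs $(\theta_0,\mu_0)$ that satisfy its hypotheses. Since only the histogram is constrained, it applies to a single image as well as to many measurements from an arbitrary prior.

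\begin{theorem}[Increasing Variance Functions]\label{thm:general}
Let $\cV$ be any class satisfying (A1). Assume that $v_0'>0$ on $E$ and that $\mu_0$ has infinite support.
\begin{enumerate}[label=(\roman*)]
\item There are $\kappa>0$ and a neighborhood $\cU$ of $(v_0,\mu_0)$ such that, for all large $m$,
\begin{equation}\label{eq:rate}
\sup_{(v,\mu_\bu)\in\cU}\PP\big(\|\hat v-v\|_{L^2(\mu_\bu)}>m^{-\kappa/2}\big)\le m^{-2}.
\end{equation}
\item Suppose that $\cV\subset\Pi_2$ and $v_0(u)=\alpha+\gamma u+\beta u^2$ with $\gamma>0$, $\beta\ge0$ and $\gamma^2\ge4\alpha\beta$. Then (i) holds for every $\kappa<1$.
\end{enumerate}
\end{theorem}

In part (i), both the signal and the noise model are nonparametric. Part (ii) covers sensors with additive noise, multiplicative noise and a dominant shot noise in its Gaussian approximation.

\subsection{Sufficient Assumptions}
Both upper bounds follow from two conditions at $(v_0,\mu_0)$.
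\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(A2)}] (\emph{Enough signal levels}) If $v\in\cV$ agrees with $v_0$ on $\supp\mu_0$, then $v=v_0$.
\item[\textbf{(A3)}] (\emph{Stability with exponent $\kappa$}) For all $(v,\mu)$ and $(\tilde v,\tilde\mu)$ in a neighborhood of $(v_0,\mu_0)$,
\[
\|\tilde v-v\|_{L^2(\mu)}\le C\,d_H(p_{v,\mu},p_{\tilde v,\tilde\mu})^\kappa.
\]
\end{itemize}
Condition (A2) holds if $\supp\mu_0$ is infinite, by the identity theorem. In the mixed noise model, two support points suffice.

\subsection{Stability Framework}
To localize the estimator we need identifiability. The proof uses the adjoint heat potential and space-time Brownian motion, the tools of the general theory in \cite{nn}. We include it for completeness.

\begin{lemma}[Identifiability]\label{lem:ident}
If $p_{v,\mu}=p_{\tilde v,\tilde\mu}$ with $v,\tilde v\in\cV$, then $\mu=\tilde\mu$ and $v=\tilde v$ on $\supp\mu$.
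\end{lemma}

\begin{proof}
Let $g,\tilde g$ be the inverses of $v,\tilde v$, extended continuously to $\R$ by the constants $r$ and $R$. On a left neighborhood of any $t$, each agrees with a function that is analytic at $t$. Let $\sigma$ be the image of $\mu$ under $u\mapsto(u,v(u))$ minus the image of $\tilde\mu$ under $u\mapsto(u,\tilde v(u))$. Its parts $\sigma_+$ and $\sigma_-$ live on the curves $x=g(t)$ and $x=\tilde g(t)$. Suppose that $\sigma\ne0$ and define
\[
W(x,t)=\int_{\{\tau>t\}}\phi_{\tau-t}(x-u)\dd\sigma(u,\tau),\qquad\text{so that}\qquad(\partial_t+\tfrac12\partial_x^2)W=-\sigma
\]
in the sense of distributions. Since the two mixtures agree, the Fourier transform of $W(\cdot,t)$ is
\[
\int_{\{\tau>t\}}e^{\mathrm izu-z^2(\tau-t)/2}\dd\sigma=-\int_{\{\tau\le t\}}e^{\mathrm izu-z^2(\tau-t)/2}\dd\sigma,\qquad z\in\CC.
\]
Using the left side if $\operatorname{Re}z^2\ge0$ and the right side otherwise, we bound it by $2e^{R|\operatorname{Im}z|}$. By the Paley--Wiener theorem, $W(x,t)=0$ for $|x|>R$. Off $\supp\sigma$, the function $W$ is analytic in $x$. So $W$ is supported between the two curves. It also vanishes above and below $\supp\sigma$. Its support is thus compact, and $\int h\dd\sigma=0$ for every $h$ that solves $h_t=\frac12h_{xx}$ near $\supp W$.

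Let $t_0$ be the largest second coordinate on $\supp\sigma$. After possibly exchanging the pairs, $g\le\tilde g$ on some interval $[t_0-\eta,t_0]$. Fix $t_1$ in its interior. Let $h_\varepsilon(x,t)$ be the probability that the space-time Brownian motion $(x+B_\tau,t-\tau)_{\tau\ge0}$ hits the closed set $\{(x',t'):t'\ge t_1,\ x'\le g(t')-\varepsilon\}$. This set misses $\supp W$, and $h_\varepsilon$ solves the heat equation off it. Hence $h=\lim_{\varepsilon\downarrow0}h_\varepsilon$ satisfies $\int h\dd\sigma=0$. On $\supp\sigma\cap\{t\le t_1\}$ we have $h=0$. For $t>t_1$ we have $h(x,t)<1$ if $x>g(t)$, and $h(g(t),t)=1$ because Brownian motion immediately crosses every line through its starting point. Therefore
\[
\sigma_+(t>t_1)=\int h\dd\sigma_-\le\sigma_-(t>t_1).
\]
The same argument with the barrier $x'\ge\tilde g(t')+\varepsilon$ gives the reverse inequality. So equality holds for all $t_1$. On $\{t>t_0-\eta\}$, both $\sigma_+$ and $\sigma_-$ therefore live on $x=g(t)$ and have the same $t$-marginal. Thus $\sigma$ vanishes there, contradicting the choice of $t_0$.
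\end{proof}

\begin{proposition}[From Stability to Rates]\label{prop:reduce}
Let (A1), (A2) and (A3) hold with exponent $\kappa'$. Then there is a neighborhood $\cU$ such that \eqref{eq:rate} holds for every $\kappa<\kappa'$ and all large $m$.
\end{proposition}

\begin{proof}
The map $(v,\mu)\mapsto p_{v,\mu}$ is $d_H$-continuous on the compact space $\cV\times\mathcal P(E)$. By Lemma~\ref{lem:ident} and (A2), $p_{v_0,\mu_0}$ has exactly one preimage. Hence every pair whose density is close to $p_{v_0,\mu_0}$ lies in the neighborhood from (A3). For small $\cU$ and large $m$, this applies to $(\hat v,\hat\mu)$ on the event of Proposition~\ref{prop:hell}. Now (A3) bounds the error by $C((\log m)^3/m)^{\kappa'/2}$.
\end{proof}

\section{Verification of Stability for the Mixed Noise Model}\label{sec:mixed}
We construct a heat polynomial that is small on the arc $\{(u,v(u)):u\in E\}$ but has a large $t$-derivative there. In this section, $v=v_\theta$ with $\theta=(\alpha,\beta)$ in a small neighborhood of $\theta_0$, and all constants are uniform in $\theta$. We write $D_\theta=v^{-1}(\Delta)$, so that $D_{\theta_0}=\overline D$.

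\subsection{Extension from the Parabola}
The map $\psi\mapsto h(u,v(u))$ sends $y^j$ to a polynomial of degree $j$ with leading coefficient $\EE(1+\sqrt\beta\,\xi)^j\ge1$. Hence each $f\in\Pi_k$ has a unique \emph{extension}, that is, a heat polynomial $h$ of degree at most $k$ with $h(u,v(u))=f(u)$.

\begin{lemma}[Bounds for the Extension]\label{lem:ext}
Fix $s_0\in(0,R]$. The extension $h$ of $f\in\Pi_k$ satisfies
\begin{equation}\label{eq:star}
\|h\|_*\le Ck^2\|f\|_{D_\theta}.
\end{equation}
Moreover, for $x\in[s_0,R]$, $|u|\le x$ and $|\tau|\le k^{-2}$,
\begin{align}
|h(u,v(u)+\tau)-f(u)|&\le Ck^2|\tau|\,\|f\|_{[-x,x]},\label{eq:tay1}\\
|h(u,v(u)+\tau)-f(u)-\tau h_t(u,v(u))|&\le Ck^4\tau^2\,\|f\|_{[-x,x]}.\label{eq:tay2}
\end{align}
\end{lemma}

\begin{proof}
For any $z\in\CC$, the function $H(y,t)=h(zy,\alpha+\beta z^2t)$ solves the real heat equation $H_t=\frac\beta2H_{yy}$ and equals $f(zy)$ on $t=y^2$. The maximum principle on $\{y^2\le t\le1\}$, applied to the real parts of unimodular multiples of $H$, gives
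\begin{equation}\label{eq:max}
|h(zy,v(z))|\le\max_{y'\in[-1,1]}|f(zy')|,\qquad y\in[-1,1],\ z\in\CC.
\end{equation}
Given $t\in\partial\Delta$, choose $z$ with $v(z)=t$. Since $\alpha$ is an interior point of $\Delta$, we have $|z|\ge c$. Also $v(zy)=(1-y^2)\alpha+y^2t\in\Delta$, so $zy\in D_\theta$. Thus $y\mapsto h(zy,t)$ is bounded by $\|f\|_{D_\theta}$ on $[-1,1]$. Markov's inequality at $y=0$ and the maximum modulus principle prove \eqref{eq:star}.

For real $z$, \eqref{eq:max} shows that $|h|\le\|f\|_{[-x,x]}$ on the convex body $\{v(u)\le t\le v(x)\}$, whose width is bounded below. By Markov's inequality, $|\partial_t^ih|\le(Ck^2)^i\|f\|_{[-x,x]}$ there. Summing the Taylor series in $\tau$ gives the other two claims.
\end{proof}

The next lemma describes the mirror image. For $f\in\Pi_k$ with extension $h$, define the polynomial $\cD f(u)=2\beta u^2h_t(u,v(u))\in\Pi_k$.

\begin{lemma}[Mirror Formula]\label{lem:mirror}
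There is an integrable, log-concave function $\varrho\in C^1(\R)$, positive on $(0,\infty)$ and zero elsewhere, such that for all $f\in\Pi_k$ and $u>0$,
\[
\cD f=\cM f+\cR f,\qquad\cM f(u)=\int_0^\infty f(-ue^{-\sigma})\varrho(\sigma)\dd\sigma,\qquad|\cR f(u)|\le Ck^2\|f\|_{[0,u]}.
\]
The function $\varrho$ depends only on $\beta$, and $\varrho,\varrho'$ are jointly continuous in $(\beta,\sigma)$.
\end{lemma}

\begin{proof}
Put $H(x,\tau)=h(e^\tau x,v(e^\tau))$ for $x\in[-1,1]$ and $\tau\in\R$. Then $H(\pm1,\tau)=f(\pm e^\tau)$ and
\[
H_\tau=\mathcal LH,\qquad\mathcal L=\beta\partial_x^2+x\partial_x=\beta e^{-x^2/(2\beta)}\partial_x\,e^{x^2/(2\beta)}\partial_x.
\]
Differentiating $f(u)=h(u,v(u))$ shows that
\begin{equation}\label{eq:Df}
\cD f(u)=uf'(u)-H_x(1,\log u).
\end{equation}

Let $y_\lambda$ solve $\mathcal Ly=\lambda y$ with $y(1)=0$ and $y'(1)=-1$. By Sturm--Liouville theory, $\lambda\mapsto y_\lambda(-1)$ is entire of order at most $\frac12$, and its zeros are the Dirichlet eigenvalues $0>-\lambda_1>-\lambda_2>\cdots$ of $\mathcal L$. Also $y_0(-1)>0$. As in the theory of hitting times \cite{kent}, Hadamard's factorization gives, for $\operatorname{Re}\lambda\ge0$,
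\[
\frac{y_0(-1)}{y_\lambda(-1)}=\prod_{i\ge1}\frac1{1+\lambda/\lambda_i}=\EE e^{-\lambda S},
\]
where $S$ is a sum of independent exponential variables with the summable means $1/\lambda_i$. Let $\varrho$ be the density of $S$ divided by $y_0(-1)$. Log-concavity is preserved under convolutions and weak limits, so $\varrho$ is log-concave. The support of $S$ is $[0,\infty)$, so $\varrho>0$ on $(0,\infty)$. The Fourier transform of $\varrho$ is continuous in $\beta$ and bounded by $C(1+z^2/\lambda_3^2)^{-3/2}$, where $\lambda_3$ is locally bounded in $\beta$ by the min-max principle. This gives the stated regularity.

For $f(u)=\sum_jf_ju^j$, define
\[
H^-(x,\tau)=\sum_jf_j\,(-e^\tau)^j\,\frac{y_j(x)}{y_j(-1)},\qquad H^+=H-H^-.
\]
Both solve the same equation as $H$, and $H^-_x(1,\log u)=-\cM f(u)$. By \eqref{eq:Df}, $\cR f(u)=uf'(u)-H_x^+(1,\log u)$. We have $H^+(-1,\tau)=0$ and $H^+(1,\tau)=f(e^\tau)$, and $H^+_\tau\to0$ uniformly as $\tau\to-\infty$. The maximum principle for $H^+_\tau$ and Markov's inequality give
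\[
|\mathcal LH^+(\cdot,\log u)|=|H_\tau^+(\cdot,\log u)|\le u\|f'\|_{[0,u]}\le2k^2\|f\|_{[0,u]}.
\]
By the mean value theorem, $H^+_x(x_*,\log u)=f(u)/2$ for some $x_*$. Integrating the divergence form of $\mathcal L$ from $x_*$ to $1$ yields the bound on $\cR f$.
\end{proof}

\subsection{Construction of the Test Function}
Fix $0<s_0<s_1\le R$ and $0<\kappa<\omega(-s_1)$. With $\rho^2=V/\beta_0$, the function
\begin{equation}\label{eq:conf}
\varphi(z)=\frac{\rho z}{\sqrt{\rho^4+R^2(z^2-R^2)}}
\end{equation}
is holomorphic near $\overline D$ and maps $D$ conformally onto the unit disk. Indeed, $\varphi^2$ is a M\"obius function of $z^2$ which fixes $0$ and maps the disk $|z^2-R^2|<\rho^2$ onto the unit disk. On $[-R,R]$, $\varphi$ is odd and increasing.

\begin{lemma}[Extremal Polynomial]\label{lem:poly}
We have $\omega\le\omega(-R)$ on $[-R,R]$. There are $q<1$ and a real polynomial $P$, nonnegative on $\R$, such that
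\begin{enumerate}[label=(\alph*)]
\item $x\mapsto P(-x)$ is positive and strictly increasing on $[0,R]$, and $P(-s_1)=1$;
\item $\|P\|_{[0,x]}\le qP(-x)$ for all $x\in[s_0,R]$;
\item $A=-\log\|P\|_E$ and $B=\log\|P\|_D$ are positive, and $A/(A+B)>\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in E$ let $b_y=(\varphi-\varphi(y))/(1-\varphi(y)\varphi)$, so that $G(z,y)=-\log|b_y(z)|$ is the Green function of $D$. On $[-R,R]$ we have
\begin{equation}\label{eq:tanh}
|b_y(x)|=\tanh|\operatorname{artanh}\varphi(x)-\operatorname{artanh}\varphi(y)|.
\end{equation}
The function $1-\omega$ is superharmonic in $D$, harmonic off $E$ and zero on $\partial D$. By the Riesz decomposition theorem, $1-\omega=\int G(\cdot,y)\dd\nu(y)$ for a finite positive measure $\nu$ on $E$. Since $y\ge0$, \eqref{eq:tanh} is largest at $x=-R$. This proves the first claim.

Choose measures $\nu_L=\frac1L\sum_i\delta_{y_i}$ with finitely many $y_i\in E\setminus\{0\}$ that converge weakly to $\nu$ as $L\to\infty$, and put $\mathcal B=\prod_ib_{y_i}$. Then $\|\mathcal B\|_D=1$ and $|\mathcal B(-s_1)|=e^{-L(1-\omega(-s_1)+o(1))}$. The kernels $\min(G,M)$ are continuous on $E\times E$, and by Dini's theorem their $\nu$-potentials increase to $1$ uniformly on $E$ as $M\to\infty$. Hence $\|\mathcal B\|_E\le e^{-L(1-o(1))}$. So $(\mathcal B/\mathcal B(-s_1))^2$ satisfies (c) for some large $L$. By \eqref{eq:tanh} and $y_i>0$, it satisfies (a) with a strictly positive derivative, and by compactness also (b). These properties persist when $\mathcal B$ is replaced by a sufficiently good uniform approximation on $\overline D$. By Runge's theorem and symmetry, the approximation can be a real polynomial.
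\end{proof}

The difference of two variance functions may change sign, and the test function has to follow this change. We call $\ell(u)=e_1+e_2u^2$ with $e_1^2+e_2^2=1$ a \emph{direction}.

\begin{lemma}[Coercivity]\label{lem:coerc}
For every $\eta>0$ there is $j_0$ with the following property. For each $j\ge j_0$ and each direction $\ell$, there is a polynomial $f(u)=(c_1+c_2u)P(u)^j$ with $|c_1|,|c_2|\le R+1$ whose extension satisfies
\[
\ell(u)\,h_t(u,v(u))\ge e^{-\eta j}\ell(u)^2P(-u)^j,\qquad u\in[s_0,R].
\]
\end{lemma}

\begin{proof}
We may assume that $q<e^{-\eta}$. Let $u\in[s_0,R]$ and $Q=P(-u)^j$. Put $f_1=P^j$ and $f_2(x)=-xP(x)^j$. Choose $\sigma_0>0$ such that $P(-ue^{-\sigma_0})\ge e^{-\eta/4}P(-u)$ for all these $u$. Then
\[
c_\eta e^{-\eta j/4}Q\le\cM f_1(u)\le CQ,\qquad0\le\cM f_2(u)\le R\,\cM f_1(u).
\]
Integration by parts gives $u(\cM f)'(u)=\int f(-ue^{-\sigma})\varrho'(\sigma)\dd\sigma$. The Wronskian $(\cM f_2)'\cM f_1-(\cM f_1)'\cM f_2$ at $u$ therefore equals
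\[
\iint_{0<\sigma<\tau}f_1(-ue^{-\sigma})f_1(-ue^{-\tau})\,(e^{-\sigma}-e^{-\tau})\big(\varrho'(\sigma)\varrho(\tau)-\varrho(\sigma)\varrho'(\tau)\big)\dd\sigma\dd\tau.
\]
The integrand is nonnegative, because $\varrho'/\varrho$ is nonincreasing. As $\varrho(0)=0$, the ratio $\varrho'/\varrho$ is not constant on $(0,\sigma_0)$. Restricting to $\tau<\sigma_0$, we see that the Wronskian is at least $c_\eta e^{-\eta j/2}Q^2$.

The functions $\cM f_i$ and $\cR f_i$ are polynomials of degree $O(j)$. On $[0,u]$ they are bounded by $CQ$ and $Cj^2q^jQ$, by Lemmas~\ref{lem:mirror} and~\ref{lem:poly}. Their derivatives obey the same bounds with an additional factor $Cj^2$. Replacing $\cM$ by $\cD$ thus changes the Wronskian by $O(j^4q^jQ^2)$. For large $j$, the quotient $\Phi=\cD f_2/\cD f_1$ is consequently well defined on $[s_0,R]$, and
\[
\cD f_1(u)\ge c_\eta e^{-\eta j/4}Q,\qquad|\Phi|\le R+1,\qquad\Phi'\ge c_\eta e^{-\eta j/2}.
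\]
If $\ell$ has no zero in $[s_0,R]$, take $f=\pm f_1$ and use $|\ell|\le C$. Otherwise $\ell$ has a single, simple zero $u_0$ there, and $|\ell(u)|\le C|u-u_0|$. Then take $f=\pm(f_2-\Phi(u_0)f_1)$, for which $\cD f=\pm(\Phi-\Phi(u_0))\cD f_1$. In both cases, the right choice of sign gives $\ell\,\cD f\ge c_\eta e^{-3\eta j/4}\ell^2Q$. This implies the claim for large $j$.
\end{proof}

\subsection{Assumption (A3)}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $\mu_0$ has two support points, (A2) holds and $\|v_{\tilde\theta}-v_\theta\|_{L^2(\mu)}\asymp\|\tilde\theta-\theta\|$ for $\mu$ near $\mu_0$. By Proposition~\ref{prop:reduce}, it suffices to prove (A3) for every $\kappa<\omega(-s)$. Choose $0<s_0<s_1<s$ with $\omega(-s_1)>\kappa$, and take $P$ from Lemma~\ref{lem:poly}. As $\mu_0$ has two support points in $(s_1,R]$, we have
\begin{equation}\label{eq:mass}
\int_{(s_1,R]}\ell^2\dd\tilde\mu\ge c\qquad\text{for all directions $\ell$ and all $\tilde\mu$ near }\mu_0.
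\end{equation}

Fix $0<\eta<\min(1,A/3)$ with $P(-s_0)<e^{-\eta}$. Consider $(v,\mu)$ and $(\tilde v,\tilde\mu)$ near $(v_0,\mu_0)$, and write $\tilde v=v+\delta\ell$ with a direction $\ell$ and $\delta=\|\tilde\theta-\theta\|>0$. Put
\[
j=\lceil\log(1/\delta)/(A-2\eta)\rceil,\qquad\text{so that}\qquad\delta\asymp e^{-(A-2\eta)j}.
\]
By shrinking the neighborhood, we can make $j$ as large as we like and ensure that $\|P\|_{D_\theta}\le e^{B+\eta}$ and $v,\tilde v\le V+\eta$ on $E$.

Take $f$ and $h$ from Lemma~\ref{lem:coerc}. Then $\|f\|_{[-x,x]}\le CP(-x)^j$ for $x\in[s_0,R]$. For $u\in[s_0,R]$, \eqref{eq:tay2} with $x=u$ gives
\[
h(u,\tilde v(u))-f(u)\ge\delta\,\ell(u)^2P(-u)^j\big(e^{-\eta j}-C\delta j^4\big)\ge\tfrac12\delta e^{-\eta j}\ell(u)^2P(-u)^j.
\]
For $u\in[0,s_0]$, the left side is at least $-C\delta j^2P(-s_0)^j$ by \eqref{eq:tay1}. Further, $P(-u)\ge1$ for $u\ge s_1$, and $\|f\|_E\le Ce^{-Aj}\le C\delta e^{-2\eta j}$. With \eqref{eq:mass}, we obtain
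\[
\int h(u,\tilde v(u))\dd\tilde\mu-\int h(u,v(u))\dd\mu\ge\delta\big(ce^{-\eta j}-Cj^2P(-s_0)^j-Ce^{-2\eta j}\big)\ge\tfrac c2\,\delta e^{-\eta j}.
\]
By Lemma~\ref{lem:test} and \eqref{eq:star}, the left side is at most $C_\eta e^{(B+C\eta)j}d_H(p_{v,\mu},p_{\tilde v,\tilde\mu})$. Hence
\[
d_H(p_{v,\mu},p_{\tilde v,\tilde\mu})\ge c_\eta\,\delta^{(A+B+C\eta)/(A-2\eta)}.
\]
For small $\eta$, this exponent is less than $1/\kappa$ by Lemma~\ref{lem:poly}(c). This is (A3).
\end{proof}

\section{Verification of Stability for Increasing Variance Functions}\label{sec:general}
Here we solve the heat equation sideways, starting from the variance curve. We use the classical series for the non-characteristic Cauchy problem, see \cite{hill}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition (A2) holds, so it remains to prove (A3). Consider $(v,\mu)$ and $(\tilde v,\tilde\mu)$ near $(v_0,\mu_0)$. Write $\ell=v-\tilde v$ and $d_H=d_H(p_{v,\mu},p_{\tilde v,\tilde\mu})$.

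(i) Since $v_0'>0$ on $E$, the function $v_0$ is univalent near $E$. Choose an open ellipse $\cW$ with foci at the endpoints of $I=v_0(E)$ such that $v_0^{-1}$ is holomorphic near $\overline\cW$. By Rouch\'e's theorem, $\tilde v$ has an inverse $g$ near $\overline\cW$, uniformly close to $v_0^{-1}$. Put $\zeta=-(\ell\,\tilde v')\circ g$ and
\[
h(u,t)=\sum_{j\ge0}\frac{2^j}{(2j+1)!}\,\partial_t^j\big[\zeta(t)(u-g(t))^{2j+1}\big].
\]
On a compact subset of $\CC\times\cW$, Cauchy's estimate bounds the $j$-th term by $\|\zeta\|_\cW\,C^{j+1}j!/(2j+1)!$. So $h$ is holomorphic, and $h$ and its derivatives are locally $O(\|\zeta\|_\cW)$. Termwise differentiation gives $h_{uu}=2h_t$, $h(g(t),t)=0$ and $h_u(g(t),t)=\zeta(t)$. Hence $h_t(g(t),t)=-g'(t)\zeta(t)=\ell(g(t))$. By Taylor's formula, for $u\in E$,
\[
h(u,\tilde v(u))=0,\qquad h(u,v(u))=\ell(u)^2\big(1+O(\|\zeta\|_\cW)\big)\ge\tfrac12\ell(u)^2,
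\]
because $\|\zeta\|_\cW$ is small if the neighborhood is.

The Taylor expansion of $h$ in $u$ reads
\[
h(u,t)=\sum_{i\in\{0,1\}}\sum_{j\ge0}\frac{2^ju^{2j+i}}{(2j+i)!}\,\partial_t^j\partial_u^ih(0,t).
\]
In this formula, replace $h(0,\cdot)$ and $h_u(0,\cdot)$ by their Chebyshev partial sums of degree $k$ on $I$. The result is a heat polynomial $h^{(k)}$ of degree at most $2k+1$. The partial sums converge geometrically on a smaller ellipse and grow at most exponentially on $\Delta$. With Cauchy's estimate, we get
\[
|h^{(k)}-h|\le C\|\zeta\|_\cW\,e^{-ck}\ \text{ near }E\times I,\qquad\|h^{(k)}\|_*\le C\|\zeta\|_\cW\,e^{Ck}.
\]
Lemma~\ref{lem:test} now yields
\begin{equation}\label{eq:gen}
\|\ell\|^2_{L^2(\mu)}\le C\|\zeta\|_\cW\big(e^{-ck}+e^{Ck}d_H\big)\qquad\text{for all }k\ge1.
\end{equation}
Optimizing over $k$ proves (A3) with a positive exponent.

(ii) For small $\eta$, we may take $\cW=\{|t-V|<V-\eta\}$. Indeed,
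\[
v_0^{-1}(t)=\frac{2(t-\alpha)}{\gamma+\sqrt{\gamma^2+4\beta(t-\alpha)}},
\]
and the radicand has positive real part on $\overline\cW$, also for nearby coefficients. We use Taylor polynomials at $V$ in place of Chebyshev sums. On the disk $|t-V|\le V-v_0(r)/2$, they converge at a geometric rate independent of $\eta$, and on $\Delta$ they grow at most like $e^{C\eta k}$. Moreover, $\|\zeta\|_\cW\le C_\eta\|\ell\|_{L^2(\mu)}$, since $\ell\in\Pi_2$ and $\mu$ is near $\mu_0$. So \eqref{eq:gen} improves to $\|\ell\|_{L^2(\mu)}\le C_\eta(e^{-ck}+e^{C\eta k}d_H)$. This gives (A3) with exponent $c/(c+C\eta)$, which tends to $1$ as $\eta\to0$.
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\omega_*=\omega(-R)$. Mixing $\mu_0$ with a little of the uniform distribution, we find $\mu\in\mathcal P(E)$ such that $(v_0,\mu)$ is an interior point of $\cU$ and $\mu$ dominates a positive multiple of Lebesgue measure on $E$. For small $\delta>0$, let $\tilde v=v_{\theta_0+\delta e}$ and $\tilde p=p_{\tilde v,\mu}$. We construct $\mu_\delta\in\mathcal P(E)$ such that, as $\delta\to0$,
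\begin{equation}\label{eq:twopoint}
\mu_\delta\to\mu,\qquad d_H(\tilde p,p_{v_0,\mu_\delta})\le\delta^{1/\omega_*-o(1)}.
\end{equation}

\emph{Construction.} Let $k=\lceil\log(1/\delta)/(c\,\omega_*)\rceil$ with $c$ from \eqref{eq:hermite2}. For $f\in\Pi_k$ with extension $h$ from the parabola $v_0$, put
\[
\Lambda f=\int\big(h(u,\tilde v(u))-f(u)\big)\dd\mu(u).
\]
By \eqref{eq:tay1}, $|\Lambda f|\le C\delta k^2\|f\|_{[-R,R]}$. Since $\log|f|$ is subharmonic, $|f|\le\|f\|_E^{1-\omega}\|f\|_D^{\omega}$ in $D$. We have $\omega\le\omega_*$ on $[-R,R]$ by Lemma~\ref{lem:poly}, and $\|f\|_E\le Ck^2\|f\|_{L^1(E)}$ by Markov's inequality. Using $x^{1-\omega_*}y^{\omega_*}\le x+y$, we find
\[
|\Lambda f|\le C\delta k^4\|f\|_{L^1(E)}^{1-\omega_*}\|f\|_D^{\omega_*}\le k^{-1}\|f\|_{L^1(E)}+\varepsilon\|f\|_D,\qquad\varepsilon=(C\delta k^5)^{1/\omega_*}.
\]
Apply the Hahn--Banach theorem to the diagonal in $L^1(E)\times(\Pi_k,\|\cdot\|_D)$. It gives $\sigma\in L^\infty(E)$ with $\|\sigma\|_\infty\le1/k$ and $|\Lambda f-\int f\sigma|\le\varepsilon\|f\|_D$ on $\Pi_k$. The choice $f=1$ shows that $|\int\sigma|\le\varepsilon$. After subtracting from $\sigma$ its mean, we have $\int\sigma=0$, $\|\sigma\|_\infty\to0$ and
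\begin{equation}\label{eq:hb}
\Big|\Lambda f-\int_Ef\sigma\dd u\Big|\le2\varepsilon\|f\|_D,\qquad f\in\Pi_k.
\end{equation}
For small $\delta$, $\mu_\delta=\mu+\sigma\dd u$ is a probability measure. Write $p=p_{v_0,\mu_\delta}$.

\emph{Hellinger distance.} All variances involved are below $2V$, so $(\tilde p-p)/\phi_V\in L^2(\phi_V)$. For $i\le k$, its $i$-th Hermite coefficient is $\Lambda f_i-\int f_i\sigma$, where $f_i(u)=h_i(u,v_0(u))$. By \eqref{eq:hermite} with $\rho=1$ and \eqref{eq:hb}, this is at most $2\varepsilon e^{C\sqrt k}$ in absolute value. For $i>k$, we use \eqref{eq:hermite2}. Parseval's identity gives
\[
\int\frac{(\tilde p-p)^2}{\phi_V}\le4(k+1)\varepsilon^2e^{2C\sqrt k}+Ce^{-2ck}\le\delta^{2/\omega_*-o(1)}.
\]
The mass of $\mu_\delta$ in each fixed neighborhood of $R$ is bounded below, so $p(y)\ge c_\eta e^{-\eta y^2}\phi_V(y)$ for every $\eta>0$. We split the integral at $y^2=K=(8V/\omega_*)\log(1/\delta)$ and obtain
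\[
d_H(\tilde p,p)^2\le\int_{y^2\le K}\frac{(\tilde p-p)^2}{p}+\int_{y^2>K}(\tilde p+p)\le C_\eta e^{\eta K}\delta^{2/\omega_*-o(1)}+Ce^{-K/(4V)}.
\]
Since $\eta$ is arbitrary, \eqref{eq:twopoint} follows.

\emph{Two-point argument.} Take $\delta=3m^{-\kappa/2}$. Then $m\,d_H(\tilde p,p)^2\to0$, because $\kappa>\omega_*$. Draw the $u_i$ independently, either from $\mu$ with variance function $\tilde v$ or from $\mu_\delta$ with variance function $v_0$. The total variation distance between the two laws of $(Y_1,\dots,Y_m)$ tends to zero. The two values of $\langle e,\theta\rangle$ differ by $\delta$, so the two error probabilities of any estimator sum to at least $1-o(1)$. In both cases, the pair formed by the variance function and $\mu_\bu$ lies in $\cU$ with probability tending to one. This proves the claim.
\end{proof}

\begin{remark}
Some information on the sign of the signal is necessary. Replace $E$ by $[-R,R]$, and let $\tilde\theta$ satisfy $0<\tilde\alpha<\alpha$ and $v_{\tilde\theta}(R)=v_\theta(R)$. Start a space-time Brownian motion at $(u,v_\theta(u))$ with $u\sim\mu$, and stop it on the lower parabola $v_{\tilde\theta}$. The law $\tilde\mu$ of the stopping position lives on $[-R,R]$, and $p_{v_{\tilde\theta},\tilde\mu}=p_{v_\theta,\mu}$ by the strong Markov property. So $\theta$ is not identifiable on a symmetric range.
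\end{remark}

\section{Examples and Consequences}\label{sec:examples}

\subsection{Size of the Exponent}
The map \eqref{eq:conf} sends $E$ into $[0,1)$. In the unit disk slit along $[0,1)$, the harmonic measure of the circle at $-x$ is $\frac4\pi\arctan\sqrt x$. For $\theta_0=(a^2,b^2)$, the maximum principle therefore gives
\[
\omega(-s)\ge\frac4\pi\arctan\sqrt{\varphi(s)}\ge\frac4\pi\arctan\bigg[\Big(\frac{b^2s^2}{2a^2+b^2s^2}\Big)^{1/4}\bigg].
\]
The last bound does not involve $r$ or $R$. For $a=0.1$, $b=0.3$ and $s=1$, it exceeds $0.96$, however conservative the assumed range is. If $R=1$, then $\varphi(R)^2=0.9$ and $\omega(-R)>0.98$.

\subsection{Blind Denoising}
For a fixed integer $l\ge1$, let $Z_{v,\mu}(y)=\int u^l\phi_{v(u)}(y-u)\dd\mu(u)$, so that $M_{v,\mu}=Z_{v,\mu}/p_{v,\mu}$ is the $l$-th posterior moment. For $l=1$, $M_{v,\mu_\bu}$ is the best pixelwise denoiser for an oracle that knows the noise and the clean histogram.

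\begin{proposition}[Posterior Moments]
In Theorem~\ref{thm:main}(i), the error $\|\hat\theta-\theta\|$ can be replaced by $\int|M_{\hat v,\hat\mu}-M_{v_\theta,\mu_\bu}|\,p_{v_\theta,\mu_\bu}\dd y$.
\end{proposition}

\begin{proof}
Write $v=v_\theta$ and $\mu=\mu_\bu$, and choose $\kappa<\kappa'<\omega(-s)$. On the event of Proposition~\ref{prop:hell}, we have shown that $\varepsilon=\|\hat\theta-\theta\|+d_H(p_{\hat v,\hat\mu},p_{v,\mu})\le2m^{-\kappa'/2}$. The integral in question is at most
\[
\|Z_{\hat v,\hat\mu}-Z_{v,\mu}\|_{L^1}+R^l\|p_{\hat v,\hat\mu}-p_{v,\mu}\|_{L^1}\le\|Z_{v,\hat\mu}-Z_{v,\mu}\|_{L^1}+C\varepsilon,
\]
and $d_H(p_{v,\hat\mu},p_{v,\mu})\le C\varepsilon$. By the Cauchy--Schwarz inequality and Parseval's identity, the remaining norm is at most $(\sum_ia_i^2)^{1/2}$ with $a_i=\int u^lh_i(u,v(u))\dd(\hat\mu-\mu)$. Apply Lemma~\ref{lem:test} to the extension of this integrand. With \eqref{eq:star} and \eqref{eq:hermite}, it gives $|a_i|\le C_\eta e^{C\eta i}\varepsilon$, while \eqref{eq:hermite2} gives $|a_i|\le Ce^{-ci}$. Using the smaller bound for each $i$, we get $(\sum_ia_i^2)^{1/2}\le C_\eta\varepsilon^{1-C\eta}$. It remains to choose $\eta$, and then $\cU$, small.
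\end{proof}

\subsection{Flow Matching}
If the prior and $F$ are available, as in \cite{source}, a conditional flow needs to be trained only once, on data simulated with $\hat\theta$. Suppose that its output $Q(\cdot\mid y)$ has mean total variation error $\varepsilon_{\mathrm{FM}}$ under the simulated model. The triangle inequality for the joint laws and Pinsker's inequality give, for a new measurement,
\[
\EE_{y\sim P_{Y_\theta}}\TV\big(Q(\cdot\mid y),P_{X|Y_\theta=y}\big)\le\varepsilon_{\mathrm{FM}}+2\,\TV(P_{X,Y_\theta},P_{X,Y_{\hat\theta}})\le\varepsilon_{\mathrm{FM}}+C\sqrt n\,\|\hat\theta-\theta\|.
\]
Under the hypotheses of Theorem~\ref{thm:main}(i), the last term is at most $C\sqrt n\,(Nn)^{-\kappa/2}$ with high probability. It tends to zero as soon as $N\gg n^{1/\kappa-1}$.

\section{Conclusions}
Mixed noise can be learned at a polynomial rate from one high-dimensional measurement of a nonnegative signal, without a prior or a forward model. For signals that fill the top of their range, the optimal exponent is a harmonic measure, and an EM algorithm attains it. Polynomial rates persist for all analytic variance functions with positive derivative.

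Our guarantees concern Algorithm~\ref{alg}, not the alternating iteration of \cite{source}. They are asymptotic and use the Gaussian shape of the noise. We have not tracked the constants, which we expect to be large when $b$ is small. It remains open to determine the factor $m^{o(1)}$, the exact exponent when $s(\mu_0)<R$, and the optimal exponents for general variance functions.

\begin{thebibliography}{99}
\small
\bibitem{bwy} S.~Balakrishnan, M.~J. Wainwright, and B.~Yu, \emph{Statistical guarantees for the EM algorithm: From population to sample-based analysis}, Ann. Statist., 45 (2017), pp.~77--120.
\bibitem{bp} D.~Belomestny and V.~Panov, \emph{Semiparametric estimation in the normal variance-mean mixture model}, arXiv:1705.07578, 2017.
\bibitem{ct} I.~Csisz\'ar and G.~Tusn\'ady, \emph{Information geometry and alternating minimization procedures}, Statist. Decisions, Suppl.~1 (1984), pp.~205--237.
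\bibitem{dl} D.~L. Donoho and R.~C. Liu, \emph{Geometrizing rates of convergence, II}, Ann. Statist., 19 (1991), pp.~633--667.
\bibitem{foi} A.~Foi, M.~Trimeche, V.~Katkovnik, and K.~Egiazarian, \emph{Practical Poissonian-Gaussian noise modeling and fitting for single-image raw-data}, IEEE Trans. Image Process., 17 (2008), pp.~1737--1754.
\bibitem{gvdv} S.~Ghosal and A.~W. van der Vaart, \emph{Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities}, Ann. Statist., 29 (2001), pp.~1233--1263.
\bibitem{source} P.~Hagemann, R.~Gruhlke, B.~Stankewitz, C.~Schillings, and G.~Steidl, \emph{Provable mixed-noise learning with flow-matching}, arXiv:2508.18122, 2025.
\bibitem{deepgem} P.~Hagemann, J.~Hertrich, M.~Casfor, S.~Heidenreich, and G.~Steidl, \emph{Mixed noise and posterior estimation with conditional DeepGEM}, Mach. Learn.: Sci. Technol., 5 (2024).
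\bibitem{hill} C.~D. Hill, \emph{Parabolic equations in one space variable and the non-characteristic Cauchy problem}, Comm. Pure Appl. Math., 20 (1967), pp.~619--633.
\bibitem{kent} J.~T. Kent, \emph{Eigenvalue expansions for diffusion hitting times}, Z. Wahrsch. Verw. Gebiete, 52 (1980), pp.~309--319.
\bibitem{korsholm} L.~Korsholm, \emph{The semiparametric normal variance-mean mixture model}, Scand. J. Statist., 27 (2000), pp.~227--261.
\bibitem{kotekal} S.~Kotekal, \emph{Variance estimation in compound decision theory under boundedness}, in Advances in Neural Information Processing Systems 37, 2024.
\bibitem{laird} N.~Laird, \emph{Nonparametric maximum likelihood estimation of a mixing distribution}, J. Amer. Statist. Assoc., 73 (1978), pp.~805--811.
\bibitem{le} D.~Le, N.~Bariletto, A.~Rinaldo, and N.~Ho, \emph{Partial differential equation barriers to identifiability in infinite mixture models}, arXiv:2608.08597, 2026.
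\bibitem{matias} C.~Matias, \emph{Semiparametric deconvolution with unknown noise variance}, ESAIM Probab. Stat., 6 (2002), pp.~271--292.
\bibitem{nn} N.~N. Nguyen and X.~Nguyen, \emph{Identifiability of infinite location-scale Gaussian mixtures}, arXiv:2611.29836, 2026.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu, \emph{Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens}, arXiv:1902.05616, 2019.
\bibitem{shen} Z.~Shen, \emph{A statistical theory for blind denoising: minimax estimation of the noise level from a single sample}, arXiv:2609.33008, 2026.
\bibitem{wilhelmsen} D.~R. Wilhelmsen, \emph{A Markov inequality in several dimensions}, J. Approx. Theory, 11 (1974), pp.~216--220.
\bibitem{zhang} C.-H. Zhang, \emph{Generalized maximum likelihood estimation of normal mixture densities}, Statist. Sinica, 19 (2009), pp.~1297--1318.
\end{thebibliography}

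\end{document}
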